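# A SHORT CONVERGENCE PROOF FOR NON-QUASI-NEWTON UPDATES

Claude

*Autonomous unpublished manuscript*

### Abstract

Yuan and Byrd (1995) gave two update formulae that need not satisfy the quasi-Newton equation. They showed that, with Wolfe line searches, a positive definite initial matrix and safeguarded curvature estimates, the gradients of a twice continuously differentiable convex function tend to zero whenever the iterates are bounded. We give a short, self-contained proof under the same assumptions. It discards the negative term of the update, on which the usual proofs depend, and it needs no trace, potential function or angle estimate. It does not give a rate of convergence.

## 1. Introduction

We consider the unconstrained problem

$$\min_{x\in R^n} f(x). \tag{1.1}$$

Write $g_k=\nabla f(x_k)$. Starting from a point $x_1$ and a symmetric positive definite matrix $B_1$, the methods studied here compute

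$$s_k=-\alpha_kB_k^{-1}g_k,\qquad x_{k+1}=x_k+s_k,\qquad y_k=g_{k+1}-g_k. \tag{1.2}$$

The step-length $\alpha_k>0$ satisfies the Wolfe conditions

$$f(x_{k+1})\le f(x_k)+c_1s_k^Tg_k, \tag{1.3}$$

$$s_k^Tg_{k+1}\ge c_2s_k^Tg_k, \tag{1.4}$$

with constants $0<c_1<c_2<1$. The iteration stops if $g_k=0$, so we assume that this never happens.

Yuan and Byrd (1995) replace the quasi-Newton equation $B_{k+1}s_k=y_k$ by the condition $s_k^TB_{k+1}s_k=\rho_k$. Here $\rho_k$ is an estimate of the curvature along $s_k$, safeguarded so that

$$\omega_1s_k^Ty_k\le\rho_k\le\omega_2s_k^Ty_k \tag{1.5}$$

for positive constants $\omega_1,\omega_2$. With $u_k=y_k/s_k^Ty_k$ and $v_k=-B_ks_k/s_k^TB_ks_k$, their update is

$$\begin{aligned}B_{k+1}={}&B_k-(s_k^TB_ks_k-\sigma_k^2/\rho_k)v_kv_k^T+\rho_k(1-\sigma_k/\rho_k)^2u_ku_k^T\\&-\sigma_k(1-\sigma_k/\rho_k)(v_ku_k^T+u_kv_k^T).\end{aligned} \tag{1.6}$$

Their main theorem (Theorem 3.1 of their paper, on their formula (3.3)) concerns the choice

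$$\sigma_k=(\rho_k-s_k^Ty_k)\,\frac{(u_k+v_k)^Tu_k}{\|u_k+v_k\|^2}. \tag{1.7}$$

If $u_k+v_k=0$, then (1.6) does not depend on $\sigma_k$, and we take $\sigma_k=0$. The theorem says that $g_k\to0$ if $f$ is convex and twice continuously differentiable and the iterates are bounded. Their Theorem 3.2, on their formula (3.14), reaches the same conclusion for

$$\sigma_k=\rho_k-s_k^Ty_k, \tag{1.8}$$

under the further condition that, for a constant $\omega_3<1$,

$$(\rho_k-s_k^Ty_k)^2/\rho_k\le\omega_3s_k^TB_ks_k. \tag{1.9}$$

Yuan and Byrd estimate the trace and the determinant of $B_{k+1}$, and then refer to the analyses of Powell (1976) and of Byrd, Nocedal and Yuan (1987) for the rest of the proof. Byrd and Nocedal (1989) combined trace and determinant in the potential function ${\rm Tr}(B)-\log\det(B)$. The shortest analysis of the BFGS method on convex functions that we know is that of Ding, Jin, Yang and Zhou (2026), which uses this potential and also yields rates of convergence. In all these proofs the essential step is to balance the negative term $-\|B_ks_k\|^2/s_k^TB_ks_k$ in the change of the trace against the change of the determinant. Xie (2026), who treats nonsmooth functions, replaces the trace by a quadratic form, but relies on the corresponding negative term.

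In this report we show that the balancing step can be left out. Dropping the negative term gives the crude bound $\|B_k\|\le Mk$, and this bound is enough. With (1.4) and the determinant formula it gives $\sum\alpha_k/k=\infty$. With (1.3) it gives $\sum(\alpha_k/k)\|g_k\|^2<\infty$. Hence the gradients cannot stay away from zero.

The individual estimates are classical. The linear growth of $B_k$, and the use of the determinant to bound the product of the step-lengths, go back to Powell (1976). Linear growth of $\|B_k\|$ is also the hypothesis of the trust region theorem of Powell (1984). What we have not found in the literature is the observation that these estimates already complete the line search proof.

In the next section we establish two properties of the update. In Section 3 we prove both theorems. Section 4 contains some remarks that are not needed for the proofs. Norms are Euclidean for vectors and spectral for matrices, and $A\preceq B$ means that $B-A$ is positive semidefinite.

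## 2. Two Properties of the Update Formulae

In this section we omit the index $k$ and write $B_+$ for $B_{k+1}$. We assume that $B$ is symmetric positive definite, $s^Ty>0$ and $\rho>0$. Define

$$z=\rho u-\sigma(u+v). \tag{2.1}$$

Since $s^Tu=1$ and $s^Tv=-1$, we have $s^Tz=\rho$. Expanding $zz^T$ shows that (1.6) is

$$B_+=B-(s^TBs)\,vv^T+zz^T/\rho, \tag{2.2}$$

which is the BFGS formula with $z$ in place of $y$. The first lemma is therefore a standard fact. We prove it by the product form of Brodlie, Gourlay and Greenstadt (1973).

**Lemma 2.1.** *For every $\sigma$, the matrix $B_+$ is positive definite and*

$$\det(B_+)=\det(B)\,\rho/s^TBs. \tag{2.3}$$

*Proof.* Let $J=I+vs^T+zs^T/\sqrt{\rho\,s^TBs}$. We have $(I+vs^T)Bs=0$ and $(I+vs^T)B(I+vs^T)^T=B-(s^TBs)vv^T$, so $B_+=JBJ^T$. As $J$ is a rank one change of $I$,

$$\det(J)=1+s^Tv+s^Tz/\sqrt{\rho\,s^TBs}=\sqrt{\rho/s^TBs}>0.$$

Both assertions follow. □

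**Lemma 2.2.** *If (1.5) holds and $\sigma$ is given by (1.7), then*

$$\|B_+\|\le\|B\|+\max[\omega_2,1/\omega_1]\,\|y\|^2/s^Ty. \tag{2.4}$$

*Proof.* Let $P$ be the orthogonal projector onto the span of $u+v$. By (1.7), $\sigma(u+v)=(\rho-s^Ty)Pu$, so

$$z=\rho(I-P)u+(s^Ty)Pu.$$

The two terms are orthogonal. Hence $\|z\|\le\max[\rho,s^Ty]\,\|u\|$, that is,

$$\frac{\|z\|^2}{\rho}\le\max\left[\frac{\rho}{s^Ty},\frac{s^Ty}{\rho}\right]\frac{\|y\|^2}{s^Ty}.$$

Dropping the negative term in (2.2) gives $0\preceq B_+\preceq B+zz^T/\rho$, and (2.4) follows from (1.5). □

## 3. Global Convergence Analyses

Throughout this section $f$ is convex and twice continuously differentiable, $B_1$ is symmetric positive definite, (1.2)–(1.6) hold for all $k$, and the iterates are bounded.

If $B_k$ is positive definite, then (1.4) and (1.2) give

$$s_k^Ty_k\ge-(1-c_2)s_k^Tg_k=(1-c_2)s_k^TB_ks_k/\alpha_k>0. \tag{3.1}$$

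By (1.5), Lemma 2.1 and induction, every $B_k$ is positive definite, and

$$\det(B_{k+1})\ge c\,\det(B_k)/\alpha_k,\qquad c=\omega_1(1-c_2). \tag{3.2}$$

Let $L$ bound $\|\nabla^2f\|$ on a closed ball containing the iterates. We have $y_k=G_ks_k$, where $G_k=\int_0^1\nabla^2f(x_k+ts_k)\,dt$ satisfies $0\preceq G_k\preceq LI$. Therefore

$$\|y_k\|^2=s_k^TG_k^2s_k\le L\,s_k^Ty_k. \tag{3.3}$$

We take the choice (1.7) first. By Lemma 2.2 and (3.3), each update increases $\|B_k\|$ by at most a constant. Thus there is a constant $M$ such that

$$\|B_k\|\le Mk\qquad\text{for all }k. \tag{3.4}$$

No further information about the update is required.

**Theorem 3.1.** *Let $f$ be convex and twice continuously differentiable on $R^n$, and let $B_1$ be symmetric positive definite. Suppose that the iterates (1.2) satisfy (1.3)–(1.4), that $B_k$ is updated by (1.6)–(1.7), and that (1.5) holds for all $k$. If $\{x_k\}$ is bounded, then*

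$$\lim_{k\to\infty}\|\nabla f(x_k)\|=0. \tag{3.5}$$

*Proof.* By (3.4), $\det(B_{N+1})\le[M(N+1)]^n$. The inequality of the arithmetic and geometric means and (3.2) then give

$$\frac1N\sum_{k=1}^N\alpha_k\ \ge\ \Big(\prod_{k=1}^N\alpha_k\Big)^{1/N}\ \ge\ c\left(\frac{\det(B_1)}{[M(N+1)]^n}\right)^{1/N}\longrightarrow c\qquad(N\to\infty).$$

For fixed $m$ and $N>m$, the left hand side is at most $\frac1N\sum_{k\le m}\alpha_k+\sum_{k>m}\alpha_k/k$. Letting $N\to\infty$, we see that every tail $\sum_{k>m}\alpha_k/k$ is at least $c$. (This is the argument of Kronecker's lemma.) Hence

$$\sum_{k=1}^\infty\frac{\alpha_k}{k}=\infty. \tag{3.6}$$

On the other hand, (1.3) and (3.4) give

$$f(x_k)-f(x_{k+1})\ \ge\ c_1\alpha_k\,g_k^TB_k^{-1}g_k\ \ge\ \frac{c_1}{M}\,\frac{\alpha_k}{k}\,\|g_k\|^2. \tag{3.7}$$

The left hand sides have a finite sum, because $f(x_k)$ is bounded below. In view of (3.6), $\liminf\|g_k\|=0$.

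Some cluster point of the bounded sequence $\{x_k\}$ is therefore stationary, and by convexity it minimizes $f$. Since $f(x_k)$ decreases, all cluster points have the same function value. So all of them are minimizers, and $\nabla f$ vanishes at each. As $\{x_k\}$ is bounded and $\nabla f$ is continuous, (3.5) follows. □

We turn to the choice (1.8), for which (2.1) becomes $z_k=y_k-\sigma_kv_k$. Convexity of $t\mapsto t^2$ shows that, for vectors $a,b$ and $0<\theta<1$,

$$(a+b)(a+b)^T\preceq aa^T/(1-\theta)+bb^T/\theta. \tag{3.8}$$

We may assume that $\omega_3>0$ in (1.9). Taking $\theta=\omega_3$ in (3.8) and using (1.9), we obtain

$$\frac{z_kz_k^T}{\rho_k}\preceq\frac{y_ky_k^T}{(1-\omega_3)\rho_k}+(s_k^TB_ks_k)\,v_kv_k^T.$$

The last term cancels the negative term in (2.2). By (1.5) and (3.3), it follows that

$$\|B_{k+1}\|\le\|B_k\|+\frac{L}{(1-\omega_3)\omega_1}.$$

So (3.4) holds again. The proof of Theorem 3.1 used the update only through positive definiteness, (3.2) and (3.4), and it therefore also proves the following result.

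**Theorem 3.2.** *Theorem 3.1 remains true when (1.7) is replaced by (1.8), provided that (1.9) holds for all $k$ with a constant $\omega_3<1$.*

## 4. Remarks

We keep the assumptions of Section 3 on $f$, $B_1$, the line search and the boundedness of the iterates.

The choice $\rho_k=s_k^Ty_k$ gives the BFGS formula, so Theorem 3.1 contains Powell's theorem for bounded iterates. The proof also applies to $B_{k+1}=B_k+y_ky_k^T/s_k^Ty_k$. This matrix dominates the BFGS matrix, which gives (3.2) with $c=1-c_2$, and (3.4) follows from (3.3). This update has no negative term at all, which shows that our argument is not a rearrangement of the trace argument.

With one more step the proof covers the restricted Broyden class of Byrd, Nocedal and Yuan (1987). There $B_{k+1}$ is the BFGS matrix plus

$$\phi_k(s_k^TB_ks_k)(u_k+v_k)(u_k+v_k)^T,\qquad 0\le\phi_k\le\theta,$$

for a constant $\theta\in(0,1)$. Positive definiteness and (3.2) hold as in the previous paragraph. From (3.8), (3.1) and (3.3),

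$$\|B_{k+1}\|\le\|B_k\|+L+\frac{\theta L\,\alpha_k}{(1-\theta)(1-c_2)}.$$

Thus $\|B_k\|=O(T_k)$, where $T_k=k+\alpha_1+\dots+\alpha_k$. Suppose that $\liminf\|g_k\|>0$. Then $\sum\alpha_k/T_k<\infty$, as in (3.7). The splitting used for (3.6) gives $(\alpha_1+\dots+\alpha_N)/T_N\to0$, so $T_N/N\to1$. Hence (3.4) holds, and the proof of Theorem 3.1 yields a contradiction. Therefore $\liminf\|g_k\|=0$, and the last paragraph of that proof gives (3.5).

Discarding the negative term has a price. Our proof uses the finite dimension, through $\det(B)\le\|B\|^n$, and it does not yield the rates that Ding, Jin, Yang and Zhou (2026) obtain for the BFGS method.
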